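# Speed Limits for Tracking Dominant Subspaces of Rotating Matrices from Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a matrix can rotate before its dominant $r$-dimensional subspace can no longer be tracked from matrix–vector products. A tracker knows the initial matrix, may be randomized, has unlimited memory, and takes one batch of products per step. The batch size is arbitrary but independent of the dimension, and errors are worst case over all dimensions. Let $|\lambda_{r+1}/\lambda_r|\le\rho<1$ and $\gamma=1-\rho$. For normal matrices without transposed products, we compute the minimax asymptotic error exactly. The natural power method attains it up to $\arcsin\frac{1-\rho}{1+\rho}$ radians per step, and above this speed the minimax error is $\pi/2$. With transposed products, the speed limit is still of order $\gamma$ as $\gamma\to0$ under every fixed bound $\kappa>1$ on the eigenvector condition number. For normal matrices with $r=1$, transposed products raise it to order $\sqrt\gamma$.

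## 1. Introduction

Low-rank observers and controllers for time-varying systems rely on an online estimate of a dominant subspace. A standard estimator is the natural power method (NPM) of Hua et al. (1999),

$$U[k+1]=A[k]U[k]\,\big(U[k]^\top A[k]^\top A[k]U[k]\big)^{-1/2}.\tag{1}$$

Tsuzuki and Ohki (2025) proved its convergence for constant general square matrices with a spectral gap. They then used it to control a rotating plant $A[k]=Q[k]^\top AQ[k]$. Their controller performed poorly when the gap was small, and they called for an analysis of the tracking capability of the NPM.

This paper asks how much better any algorithm can track on such plants. We allow one batch of matrix–vector products per step, of any size independent of the dimension. The *speed limit* is the rotation per step beyond which the worst-case error of every such algorithm is $\pi/2$. With $|\lambda_{r+1}/\lambda_r|\le\rho$ and $\gamma=1-\rho$, the results are as follows, where orders refer to $\gamma\to0$.

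| Matrices | Products with | Speed limit | Attained by |
|---|---|---|---|
| normal, any $r$ | $A[k]$ | exactly $\arcsin\frac{1-\rho}{1+\rho}$ | NPM (Theorem 6) |
| eigenvector condition number at most a fixed $\kappa>1$, any $r$ | $A[k]$, $A[k]^\top$ | order $\gamma$ | NPM (Theorem 7) |
| normal, $r=1$ | $A[k]$, $A[k]^\top$ | order $\sqrt\gamma$ | a new tracker (Theorem 9) |

In the first case, the worst-case asymptotic error of the NPM cannot be improved even by a constant factor. Each lower bound is realized in one finite, though large, dimension, and the errors recur forever. Hence a tracker cannot escape it by gradually learning the plant.

Section 2 reviews related results. Section 3 develops a general lower bound, and Section 4 applies it to the three cases. Section 5 gives concluding remarks.

**Notation.** $\mathrm{St}(r,n)$ is the set of real $n\times r$ matrices with orthonormal columns. Eigenvalues are ordered by $|\lambda_1|\ge\dots\ge|\lambda_n|$. We write $\|\cdot\|$ for the Euclidean and induced norms, $\|\cdot\|_F$ for the Frobenius norm, $\oplus$ for the direct sum, and $\otimes$ for the Kronecker product. The angle between a vector and a subspace is $\angle(x,\mathcal S)$. For subspaces of equal dimension, $\angle(\mathcal S',\mathcal S):=\max_{x\in\mathcal S'}\angle(x,\mathcal S)$, which is a metric. Inside $\angle$, a matrix stands for its column span. The letters $c$ and $C$ denote positive absolute constants whose values may change.

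## 2. Previous Work

The starting point is the following result for constant matrices.

**Proposition 1** (Tsuzuki and Ohki, 2025, Section 3). *If $A[k]\equiv A$ and $|\lambda_r|>|\lambda_{r+1}|$, then for almost every $U[0]\in\mathrm{St}(r,n)$ the span of the solution of (1) converges to the invariant subspace associated with $\lambda_1,\dots,\lambda_r$.*

For time-varying matrices, Ohki (2026) gives sufficient conditions under which the continuous-time Oja flow stays near the dominant subspace. Bienstock et al. (2022) prove statistical limits for drifting covariances observed through samples. Madden et al. (2021) prove a tracking lower bound in online optimization. It assumes that the iterates lie in the span of past gradients, and they note the difficulty of obtaining a bound for all times in finite dimension.

For constant matrices, Simchowitz et al. (2018) prove matrix–vector lower bounds for symmetric eigenproblems. Chen and Zhang (2024) show that the power method's order $\gamma^{-1}\log n$ is optimal for nonsymmetric ones. Dereziński et al. (2026) and Chen et al. (2026) study the effect of transposed products on linear systems. These bounds concern a fixed unknown matrix. They do not cover a tracker that starts with complete knowledge and receives infinitely many products. Momentum acceleration of the power method is analyzed by De Sa et al. (2017), and under additive noise by Aguié et al. (2026).

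We borrow several tools:

- Chains that reveal one coordinate per product go back to Nemirovsky and Yudin (1983).
- Hiding an instance behind a Haar matrix is standard; see Chewi et al. (2024) and Dereziński et al. (2026).
- Section 4.1 reflects the classical extremality of monomials on a disc (Saad, 2011).
- Section 4.2 modifies the Markov chain of Diaconis et al. (2000).
- Lemma 8 is a discrete analogue of resolvent estimates for Couette flow (Chen et al., 2020).

## 3. Tracking Analysis for Rotating Matrices

### 3.1 Problem Setting and the Error of the NPM

Fix $\rho\in(0,1)$ and $\omega\in(0,\pi/2]$. A real sequence is *$\omega$-rotating* if

$$A[k]=Q[k]^\top A[0]Q[k],\qquad \|Q[k+1]-Q[k]\|\le2\sin(\omega/2),$$

with $Q[k]$ orthogonal and $Q[0]=I$. Equivalently, consecutive matrices are conjugate by an orthogonal matrix that turns no vector by more than $\omega$. Let $\mathcal D[k]$ be the dominant $r$-dimensional invariant subspace of $A[k]$.

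A *one-sided tracker with $b$ probes* is given $A[0]$. At each $k\ge1$, it chooses $X[k]\in\mathbb R^{n\times b}$, receives $A[k]X[k]$, and outputs $U[k+1]\in\mathrm{St}(r,n)$. A *two-sided* tracker also receives $A[k]^\top X[k]$. All choices are arbitrary measurable functions of past data and private randomness. The error is

$$e[k]:=\angle(\mathcal D[k],U[k+1]).$$

Let $\mathcal C_r(\rho,\kappa)$ consist of the real diagonalizable matrices, of all sizes $n>r$, that satisfy $\lambda_r\ne0$ and $|\lambda_{r+1}|\le\rho|\lambda_r|$ and have a complex eigenvector matrix of condition number at most $\kappa$. The case $\kappa=1$ gives normal matrices.

For a class $\mathcal C$ and $s\in\{1,2\}$, call $\theta$ achievable if some $s$-sided tracker, with $b$ independent of $n$, satisfies $\limsup_k e[k]\le\theta$ with positive probability on every $\omega$-rotating sequence starting in $\mathcal C$. The *minimax error* $E_s(\mathcal C,\omega)$ is the infimum of the achievable values. It is nondecreasing in $\omega$. The speed limit is

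$$\omega_s(\mathcal C):=\sup\{\omega: E_s(\mathcal C,\omega)<\pi/2\}.$$

Both the upper and the lower bounds use one scalar map. For $\sigma\in(0,1)$, put $F_\sigma(\theta):=\arctan(\sigma\tan(\theta+\omega))$ if $\theta+\omega<\pi/2$, and $F_\sigma(\theta):=\pi/2$ otherwise.

**Lemma 2.** *The iterates $F_\sigma^k(0)$ increase to*

$$\Theta(\sigma,\omega):=\begin{cases}\frac12\left[\arcsin\left(\frac{1+\sigma}{1-\sigma}\sin\omega\right)-\omega\right],&\sin\omega\le\frac{1-\sigma}{1+\sigma},\\[2pt] \pi/2,&\text{otherwise}.\end{cases}$$

*Moreover, either $F_\sigma(\theta)=\pi/2$ or $F_\sigma(\theta)\ge\theta+\omega-\arcsin\frac{1-\sigma}{1+\sigma}$.*

**Proof.** For $\varphi,\psi\in[0,\pi/2)$, the relation $\tan\psi=\sigma\tan\varphi$ is equivalent to $\sin(\varphi-\psi)=\frac{1-\sigma}{1+\sigma}\sin(\varphi+\psi)$. This gives the second claim. It also shows that the fixed points below $\pi/2$ are the solutions $\theta<\pi/2-\omega$ of $\sin(2\theta+\omega)=\frac{1+\sigma}{1-\sigma}\sin\omega$. Since $F_\sigma$ is continuous and nondecreasing, the iterates increase to the smallest fixed point. ∎

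**Proposition 3.** *Let $A[k]$ be $\omega$-rotating with $A[0]\in\mathcal C_r(\rho,\kappa)$, and let $U[0]$ span $\mathcal D[0]$. Put $\omega'=\omega$ if $\kappa=1$, and $\omega'=\arcsin\min(1,\kappa\omega)$ otherwise. If $\sin\omega'\le\frac{1-\rho}{1+\rho}$, then (1) is well defined and $\sin e[k]\le\kappa\sin\Theta(\rho,\omega')$ for all $k$.*

**Proof.** Write $A[0]=\Psi(\Lambda_r\oplus\Lambda_\perp)\Psi^{-1}$, where $\Psi$ has condition number at most $\kappa$, and put $\Psi_k=Q[k]^\top\Psi$. Let $\varphi_k=\angle(\Psi_k^{-1}U[k+1],\mathbb C^r\oplus0)$, so that $\varphi_0=0$.

The matrix $\Psi_k^{-1}\Psi_{k-1}$ is within $2\kappa\sin(\omega/2)$ of $I$, and it is unitary if $\kappa=1$. It therefore moves every subspace by at most $\omega'$.

Suppose that $\varphi_{k-1}\le\Theta:=\Theta(\rho,\omega')$. Then $\Psi_k^{-1}U[k]$ spans the graph of a matrix $K$ with $\|K\|\le\tan(\Theta+\omega')$. Consequently $\Psi_k^{-1}A[k]U[k]$ has rank $r$ and spans the graph of $\Lambda_\perp K\Lambda_r^{-1}$. Thus $\tan\varphi_k\le\rho\tan(\Theta+\omega')=\tan\Theta$. Returning to the original coordinates multiplies sines by at most $\kappa$. ∎

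### 3.2 A General Lower Bound

An *$s$-sided chain* for $B\in\mathbb R^{d\times d}$, of length $T$ and rate $\sigma$, is a family of affine subspaces $\mathcal Y_0\subset\dots\subset\mathcal Y_T\subset\mathbb R^d$ with two properties:

1. $B\mathcal Y_{k-1}\subset\mathcal Y_k$, and also $B^\top\mathcal Y_{k-1}\subset\mathcal Y_k$ if $s=2$.
2. The distances $\tau_k:=\mathrm{dist}(0,\mathcal Y_k)$ satisfy $\tau_k\ge\sigma\tau_{k-1}>0$.

Given matrices $H_1,\dots,H_T$, a *word* is a product $M_T\cdots M_1$ with $M_k\in\{I,H_k\}$, where $M_k=H_k^\top$ is also allowed if $s=2$. We write $P(H_\bullet)$ for a real linear combination of words. The same combination with $B\otimes H_k$ in place of $H_k$ is $P(B\otimes H_\bullet)$.

**Lemma 4.** *Suppose that $B$ has such a chain. Let $H=1\oplus B$, and let $v$ be the first coordinate vector. There are an $\omega$-rotating sequence $H_k=Q_k^\top HQ_k$, $1\le k\le T$, with $Q_1=I$, and a subspace $\mathcal S$ such that, for every $P$,*

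$$P(H_\bullet)v\in\mathcal S,\qquad\angle(Q_T^\top v,\mathcal S)\ge F_\sigma^{T-1}(0),\tag{2}$$

$$\|P(H_\bullet)\|\le\sigma^{-T}\|P(B\otimes H_\bullet)\|.\tag{3}$$

**Proof.** Let $y_k$ be the point of $\mathcal Y_k$ nearest to $0$. The linear space $\mathcal N_k=\mathcal Y_k-y_k$ is orthogonal to $y_k$. For $\theta\in[0,\pi/2]$, define

$$\mathcal K_k(\theta):=\mathrm{span}\{(\cos\theta,\ \sin\theta\,y_k/\tau_k)\}+(0\oplus\mathcal N_k).$$

Its angle with $v$ is $\theta$. Rotation by $\theta'-\theta$ in the plane of $v$ and $(0,y_k)$ carries it to $\mathcal K_k(\theta')$.

Set $\theta_0=\theta_1'=0$. Define recursively

$$\tan\theta_k=\frac{\tau_k}{\tau_{k-1}}\tan\theta_k',\qquad\theta'_{k+1}=\min(\theta_k+\omega,\pi/2),$$

with $\theta_k=\pi/2$ if $\theta_k'=\pi/2$. Then $\theta_T\ge F_\sigma^{T-1}(0)$. Let $G_k$ be the plane rotation carrying $\mathcal K_{k-1}(\theta_{k-1})$ to $\mathcal K_{k-1}(\theta'_k)$. Its angle is at most $\omega$. Put $Q_k=G_k\cdots G_1$ and $\mathcal S_k=Q_k^\top\mathcal K_k(\theta_k)$.

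Let $B'$ be $I$, $B$, or, if $s=2$, $B^\top$. The chain property gives $B'y_{k-1}\in y_k+\mathcal N_k$ and $B'\mathcal N_{k-1}\subset\mathcal N_k$. Hence

$$(1\oplus B')\mathcal K_{k-1}(\theta_k')\subset\mathcal K_k(\theta_k).$$

Every allowed $M_k$ therefore maps $\mathcal S_{k-1}$ into $\mathcal S_k$. Since $v\in\mathcal S_0$, (2) holds with $\mathcal S=\mathcal S_T$.

Finally, $a=y_T/\tau_T^2$ satisfies $a^\top y=1$ on $\mathcal Y_T$, and every product of $T$ allowed factors $B'$ maps $y_0$ into $\mathcal Y_T$. Checking word by word gives

$$P(H_\bullet)=(a^\top\otimes I)\,P(B\otimes H_\bullet)\,(y_0\otimes I).$$

Since $\|a\|\|y_0\|=\tau_0/\tau_T\le\sigma^{-T}$, this proves (3). ∎

Property (2) defeats a tracker that only propagates its initial vector. Other trackers can do more. For instance, $H_{k+1}-H_k$ has low rank, so repeating a random probe exposes the plane of rotation. Property (3) lets us mask such information with many copies of $B\otimes H_k$.

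**Theorem 5.** *Let $B$ have spectral radius below $1$ and an $s$-sided chain of length $T$ and rate $\sigma$. Put $D=B\oplus(B\otimes H)$. For all $r,b\ge1$ and $\varepsilon>0$, there is a random $\omega$-rotating sequence with*

$$A[0]=I_r\oplus D\oplus\dots\oplus D\oplus0$$

*on which every $s$-sided tracker with $b$ probes satisfies $\limsup_ke[k]\ge F_\sigma^{T-1}(0)-\varepsilon$ almost surely. The sequence is drawn independently of the tracker.*

If $B$ has spectral radius at most $\rho$ and eigenvector condition number at most $\sqrt\kappa$, then $A[0]\in\mathcal C_r(\rho,\kappa)$. Fubini's theorem then gives

$$E_s(\mathcal C_r(\rho,\kappa),\omega)\ge F_\sigma^{T-1}(0).\tag{4}$$

If $B$ is symmetric, so is $A[0]$, and (4) holds for the symmetric members of the class.

**Proof.** Let $q$ be the order of $D$, let $m$ be a large even integer, and let $\mathcal X=\mathbb R^{q\times m}$ carry the Frobenius inner product. Write $\mathbf D$ for the map $Y\mapsto DY$. On $\mathbb R^r\oplus\mathcal X\oplus\mathcal X$, take $A[0]=I_r\oplus\mathbf D\oplus0$.

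The sequence consists of rounds of $T_0+T$ steps, where $T_0=\lceil\pi/(2\omega)\rceil$. Each round uses fresh randomness, in orthonormal coordinates in which its starting matrix equals $A[0]$. It suffices to show that, conditionally on all earlier rounds, a round ends with the stated error with probability at least $1/2$. That event then occurs infinitely often almost surely.

*Step 1: construction of a round.* Draw three independent objects:

- a Haar orthogonal map $O$ of $\mathcal X$;
- a Haar conjugate $J$ of a fixed skew-symmetric orthogonal map of $\mathcal X$;
- a uniform index $\ell\in\{1,\dots,m\}$.

The map $W=\cos\omega\,I+\sin\omega\,J$ is orthogonal and turns every vector by $\omega$.

In the first phase, let $V_tY=(\cos t\,Y,\sin t\,OY)$, and present $I_r\oplus V_t\mathbf DV_t^\top$ for $t=j\pi/(2T_0)$, $j=1,\dots,T_0$. Consecutive matrices are conjugate by

$$I_r\oplus\begin{bmatrix}\cos\alpha\,I&-\sin\alpha\,O^\top\\ \sin\alpha\,O&\cos\alpha\,I\end{bmatrix},\qquad\alpha=\frac\pi{2T_0}\le\omega.$$

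This phase ends at $I_r\oplus0\oplus O\mathbf DO^\top$.

For the second phase, split each column of an element of $\mathcal X$ into a *head* of $d$ entries and a *tail* of $q-d$ entries. The *core* consists of the first coordinate of $\mathbb R^r$ and the head of column $\ell$. Let $\mathbf H_k$ act on $\mathbb R^r\oplus\mathcal X$ as

- $H_k$ on the core;
- $B\otimes H_k$ on every tail;
- $B$ on every other head;
- the identity on the other $r-1$ coordinates of $\mathbb R^r$.

Define $\Phi(x_0,x_1,x_2)=(x_0,WO^\top x_2)$, and present $\Phi^\top\mathbf H_k\Phi$ for $k=1,\dots,T$. Since $\mathbf H_1=I_r\oplus\mathbf D$, the first step is a conjugation by $I\oplus I\oplus OWO^\top$. The later steps use direct sums of the rotations in Lemma 4. The round is therefore $\omega$-rotating.

*Step 2: what the tracker can output.* Every answer can be computed from products with $O$ and $O^\top$, so we may sample $O$ as it is needed. Let $\mathcal Z\subset\mathcal X$ be the subspace on which $O$ has been specified. Conditionally on the products so far, $O$ is a uniformly random isometry from $\mathcal Z^\perp$ to $(O\mathcal Z)^\perp$.

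A product $Ox$ adds $x$ to $\mathcal Z$. A product $O^\top x$ adds either nothing or a uniformly random direction of $\mathcal Z^\perp$. We generate that direction by projecting a fresh Gaussian vector $g$, so that $\mathcal Z$ becomes $\mathcal Z+\mathrm{span}\{g\}$.

After the first phase, $\mathcal Z$ equals a subspace $\mathcal Z_0$ of dimension at most $3bT_0$, independent of $(J,\ell)$. In the second phase, each probe needs one product with $O^\top$. We make $r$ more such products to evaluate $\Phi$ on the final output. Draw the corresponding $bT+r$ vectors $g_i\sim N(0,I/(qm))$ independently in advance.

Let $z_i$ be an orthonormal basis of $\mathcal Z_0$. List the vectors $Wz_i$ and $\sin\omega\,Wg_i$ as $Y_1,\dots,Y_p$. They are independent of $\ell$, and $p\le3bT_0+bT+r$.

At step $k$, first evaluate $\Phi$ on all $b$ probes. This puts their images in $\mathbb R^r\oplus W\mathcal Z$ and enlarges that space only by vectors $Y_i$. Answering the probes then adds only images of vectors of this space under $\mathbf H_k$, and under $\mathbf H_k^\top$ if $s=2$. By induction, every unit vector $u$ in the span of the final output satisfies

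$$\Phi u=u'+P_0(\mathbf H_\bullet)v+\sum_{i=1}^pP_i(\mathbf H_\bullet)Y_i\tag{5}$$

for some combinations of words $P_i$. Here $u'$ is supported on the last $r-1$ coordinates of $\mathbb R^r$.

*Step 3: the vectors $Y_i$.* Below, $o(1)$ means convergence to zero in probability as $m\to\infty$, uniformly over trackers and earlier rounds.

Let $\eta^2$ be the sum of the squared norms of the core parts of the $Y_i$. Since $\ell$ is uniform and independent of them, $\mathbb E\eta^2\le(3bT_0+bT+r)/m$. Thus $\eta=o(1)$.

Stack the $Y_i$ into a $pq\times m$ matrix $\mathbf Y=\cos\omega\,\mathbf Z+\sin\omega\,\mathbf G$. Here $\mathbf Z$ stacks the $z_i$ and zero blocks, and $\mathbf G$ stacks the $Jz_i$ and $Wg_i$.

Condition on the $z_i$. The $Jz_i$ are orthonormal, and each is uniform on the unit sphere of $z_i^\perp$. The $Wg_i$ are independent Gaussian vectors, independent of $J$. So these $p$ vectors have Gram matrix $I+o(1)$, and their projections on $\mathcal Z_0$ are $o(1)$. Their joint law is invariant under the orthogonal maps fixing $\mathcal Z_0$ pointwise. Projecting and orthonormalizing shows that they are within $o(1)$ of a uniformly random orthonormal $p$-frame of $\mathcal Z_0^\perp$.

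The same holds for $p$ independent $N(0,I/(qm))$ vectors. Hence $\mathbf G$ can be coupled, within $o(1)$ in norm, to a matrix with independent $N(0,1/(qm))$ entries. It follows that $\mathbf G\mathbf G^\top=I/q+o(1)$ and $\mathbf G\mathbf Z^\top=o(1)$. With probability tending to one,

$$\mathbf Y\mathbf Y^\top\ge\beta^2I,\qquad\beta:=\frac{\sin\omega}{2\sqrt q}.\tag{6}$$

*Step 4: masking.* The tails of (5) have total norm at most $1$, and its first two terms do not contribute to them. Applying (6) row by row gives

$$\beta^2\sum_{i=1}^p\|P_i(B\otimes H_\bullet)\|_F^2\le1.$$

By (2), the core part of (5) is $x+h$, where $x\in\mathcal S$ and $h$ is the contribution of the $Y_i$. By (3) and the Cauchy–Schwarz inequality, $\|h\|\le\sigma^{-T}\eta/\beta$. Also, $\|x\|\le1+\|h\|$.

Regard $v_T=Q_T^\top v$ as a core vector. Then $\Phi^\top v_T$ is a unit vector of the final dominant subspace, and

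$$|u^\top\Phi^\top v_T|=|v_T^\top(x+h)|\le\cos F_\sigma^{T-1}(0)+2\sigma^{-T}\eta/\beta.$$

This holds for all $u$ simultaneously, and the last term is $o(1)$. Taking $m$ large completes the proof. ∎

## 4. Applications to Three Tracking Problems

### 4.1 Exact Optimality of the NPM for Normal Matrices

**Theorem 6.** *For all $r\ge1$, $\rho\in(0,1)$, and $\omega\in(0,\pi/2]$,*

$$E_1(\mathcal C_r(\rho,1),\omega)=\Theta(\rho,\omega),\qquad\omega_1(\mathcal C_r(\rho,1))=\arcsin\frac{1-\rho}{1+\rho}.$$

*The NPM attains the minimax error at every speed up to and including the limit.*

The minimax error is discontinuous: it equals $\pi/4-\omega/2$ at the limit and $\pi/2$ above it. For $\rho=0.9$, the limit is $\arcsin(1/19)\approx0.053$ radians per step.

**Proof.** Proposition 3 gives the upper bound.

For the lower bound, fix $T$. The matrix $[\rho^{|i-j|}]_{i,j=0}^T$ is the covariance of a stationary first-order autoregression, so it is the Gram matrix of unit vectors $\xi_0,\dots,\xi_T\in\mathbb R^{T+1}$. The map $\xi_j\mapsto\xi_{j+1}$, $j<T$, preserves inner products and extends to an orthogonal matrix $S$.

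Let $B=\rho S$, and let $\mathcal Y_k$ be the affine hull of $\xi_0,\rho\xi_1,\dots,\rho^k\xi_k$. Then $B\mathcal Y_{k-1}\subset\mathcal Y_k$. Every $y\in\mathcal Y_k$ satisfies $\xi_k^\top y=\rho^k$, so $\tau_k=\rho^k$. This is a one-sided chain of rate $\rho$ for a normal matrix of spectral radius $\rho$. Apply (4) and let $T\to\infty$. ∎

### 4.2 Non-Normal Matrices with Transposed Products

The controller of Tsuzuki and Ohki (2025) multiplies by both $A[k]$ and $A[k]^\top$. One might hope to track faster by combining the two streams of products. Any fixed amount of non-normality limits the gain to a constant factor.

**Theorem 7.** *Let $\kappa>1$, $\eta=\frac{\kappa-1}{\kappa+1}$, and $\gamma\le\eta/16$. For every $r\ge1$ and $s\in\{1,2\}$,*

$$\frac\gamma{2\kappa^2}\le\omega_s(\mathcal C_r(\rho,\kappa))\le\frac{16\gamma}\eta.$$

*At the speed on the left, the NPM has error at most $\pi/4$.*

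**Proof.** For $\omega=\gamma/(2\kappa^2)$, Proposition 3 applies with $\sin\omega'\le\kappa^{-1}\frac{1-\rho}{1+\rho}$. Hence $\Theta=\Theta(\rho,\omega')\le\pi/4$ satisfies $\sin2\Theta\le1/\kappa$. Therefore $\kappa\sin\Theta\le1/\sqrt2$.

For the other inequality, put $T=\lfloor\eta/(4\gamma)\rfloor\ge4$ and $\alpha=(1-\rho^2)/2\le\gamma$. Let $S$ act on $\mathbb R^{4T}$ by sending the $j$-th coordinate vector to the $(j+1)$-th, and the last one to minus the first. Define

$$B=\begin{bmatrix}(1-\alpha)S&\alpha I\\ \alpha I&(1-\alpha)S^\top\end{bmatrix}.$$

The eigenvalues of $S$ are $e^{i\varphi}$, where $\varphi$ ranges over the odd multiples of $\pi/(4T)$. Thus $B$ is unitarily similar to a direct sum of blocks

$$(1-\alpha)\cos\varphi\,I_2+\begin{bmatrix}ia&\alpha\\ \alpha&-ia\end{bmatrix},\qquad a=(1-\alpha)\sin\varphi,\qquad|a|\ge\frac1{4T}\ge\frac\alpha\eta.$$

Each block has two conjugate non-real eigenvalues with product $1-2\alpha=\rho^2$. Its eigenvectors are $(\alpha,\ i(\pm\sqrt{a^2-\alpha^2}-a))$. After normalization, their inner product has modulus $\alpha/|a|\le\eta$. So $B$ has spectral radius $\rho$ and eigenvector condition number at most $\sqrt{(1+\eta)/(1-\eta)}=\sqrt\kappa$.

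Let $\mathcal Y_k$ consist of the vectors whose entries sum to $1$ and whose two halves are supported on $T-k<j\le3T+k$. For $k<T$, this support avoids $j=1$ and $j=4T$. Both $B$ and $B^\top$ then preserve the sum and map $\mathcal Y_k$ into $\mathcal Y_{k+1}$. Since $\tau_k=(4T+4k)^{-1/2}$, we have a two-sided chain of rate $\sigma=1-1/(2T)$.

Take $\omega=16\gamma/\eta\ge2/(T-1)$. By Lemma 2, each application of $F_\sigma$ either reaches $\pi/2$ or adds at least

$$\omega-\arcsin\frac1{4T-1}\ge\frac{2-\pi/8}{T-1}>\frac{\pi}{2(T-1)}.$$

Therefore $F_\sigma^{T-1}(0)=\pi/2$, and (4) finishes the proof. ∎

### 4.3 A Faster Tracker for Normal Matrices with Transposed Products

In the remaining case, with $r=1$, the NPM can be improved. The difficulty is that a rotation of order $\sqrt\gamma$ may change the matrix in a single step by much more than its gap. We run momentum iterations at many different speeds and couple them by diffusion. The spread of speeds is designed to prevent the rotation from resonating with the iterations.

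We first need an estimate for the coupling. Let $b\ge2$, $\nu=b^3$, and $t_j=j/b$ for $0\le j\le b$. Let $\mathcal H$ be the space of complex functions on this grid that vanish at both ends, with $\langle f,g\rangle=b^{-1}\sum_j\bar f_jg_j$ and norm $\|\cdot\|_0$. Functions of $t$ act by multiplication. Define

$$(\Delta f)_j=b^2(2f_j-f_{j-1}-f_{j+1}),\qquad\|f\|_1^2=\langle f,\Delta f\rangle=b\sum_j|f_j-f_{j-1}|^2,$$

and let $\|\cdot\|_{-1}$ be the dual norm of $\|\cdot\|_1$. Telescoping and the Cauchy–Schwarz inequality give

$$\|f\|_{-1}\le\|f\|_0\le\|f\|_\infty\le\|f\|_1,\qquad\|f\|_\infty^2\le2\|f\|_0\|f\|_1,\qquad|f_i-f_j|\le\|f\|_1|t_i-t_j|^{1/2}.\tag{7}$$

**Lemma 8.** *Let $V(t)$ be affine, with $\mathrm{Re}\,V\ge0$ on $[0,1]$. Then $R=(\Delta/\nu+V)^{-1}$ exists and $\|R\|_{-1\to1}\le\nu$. If $0<|V'|\le2$, then also $\|R\|_{1\to-1}\le C/|V'|$.*

**Proof.** The first claim follows from $\mathrm{Re}\langle f,(\Delta/\nu+V)f\rangle\ge\|f\|_1^2/\nu$.

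For the second, divide the operator by $|V'|$. We must show $\|R\|_{1\to-1}\le C$ for $R=(\delta^3\Delta+V)^{-1}$, where now $|V'|=1$ and $\delta\ge1/(2b)$. If $\delta\ge1$, this follows from the first claim and (7). Assume $\delta<1$, and put

$$Z=V+\delta,\qquad N=\delta^3\Delta-\delta,\qquad[f]^2=\delta^3\|f\|_1^2+\delta\|f\|_0^2.$$

Let $[\cdot]_*$ be the dual norm of $[\cdot]$. We have $[Nf]_*\le[f]$ and

$$R=Z^{-1}-Z^{-1}NZ^{-1}+Z^{-1}NRNZ^{-1}.$$

It therefore suffices to prove three bounds:

- (a) $[f/Z]+[f/\bar Z]\le C\|f\|_1$;
- (b) $[Rh]\le C[h]_*$;
- (c) $|\langle g,f/Z\rangle|\le C\|f\|_1\|g\|_1$.

Write $Z(t)=V'\cdot(t-\zeta)$. Let $t_*$ be a grid point nearest to $\zeta$, and put $\alpha=|t_*-\zeta|\ge\delta$. Then

$$|Z_j|\ge\max(\alpha,|t_j-t_*|/2).\tag{8}$$

*Proof of (a).* By (8) and $1/b\le2\delta$, we have $b^{-1}\sum|Z_j|^{-2}\le C\delta^{-1}$ and $b^{-1}\sum|Z_j|^{-4}\le C\delta^{-3}$. The difference quotients of $1/Z$ have modulus $|Z_jZ_{j-1}|^{-1}$. The product rule gives

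$$\|f/Z\|_0^2\le C\delta^{-1}\|f\|_\infty^2,\qquad\|f/Z\|_1^2\le2\delta^{-2}\|f\|_1^2+C\delta^{-3}\|f\|_\infty^2.$$

The same bounds hold for $\bar Z$, and (a) follows.

*Proof of (b).* Let $u=Rh$ and $a^2=[h]_*[u]$. The real part of $\langle u,h\rangle$ gives $\delta^3\|u\|_1^2\le a^2$.

The function $\chi=V/(|V|+\delta)$ is bounded by $1$ and is $\delta^{-1}$-Lipschitz, so $[\chi u]\le2[u]$. Testing the equation against $\chi u$ yields

$$\frac1b\sum_j\frac{|V_j|^2}{|V_j|+\delta}|u_j|^2\le2a^2+2a[u].$$

Hence the points with $|V_j|\ge\delta$ contribute at most $4a^2+4a[u]$ to $\delta\|u\|_0^2$. There are at most $2\delta b+1\le4\delta b$ other points. By (7), they contribute at most $8\delta^2\|u\|_0\|u\|_1\le8a[u]$.

Altogether, $[u]^2\le5a^2+12a[u]$. So $[u]\le13a$, which means $[u]\le169[h]_*$.

*Proof of (c).* Let $h=\bar gf$, so that $\|h\|_1\le2\|f\|_1\|g\|_1$. By (7) and (8),

$$\frac1b\sum_j\frac{|h_j-h(t_*)|}{|Z_j|}\le\frac{2\|h\|_1}b\sum_{t_j\ne t_*}|t_j-t_*|^{-1/2}\le C\|h\|_1.$$

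It remains to bound $h(t_*)\,b^{-1}\sum_j1/Z_j$. Put $l=\min(t_*,1-t_*)$. Since $|h(t_*)|\le\sqrt l\,\|h\|_1$, we may assume $l>0$.

In $b^{-1}\sum_j1/Z_j$, the point $t_*$ contributes at most $2$ in modulus. For $0<\tau\le l$, the values of $1/Z$ at $t_*\pm\tau$ have a sum of modulus at most $2\alpha/\max(\alpha,\tau/2)^2$. Comparison with an integral shows that these pairs contribute at most $8$. The unpaired points contribute at most $2\log(1/l)$. Since $\sqrt l\,(10+2\log(1/l))$ is bounded, (c) follows. ∎

**Theorem 9.** *Let $r=1$ and $\rho\ge1/2$. Let either $\mathcal C=\mathcal C_1(\rho,1)$ and $s=2$, or $\mathcal C$ be the class of its symmetric members and $s=1$. Then*

$$c\sqrt\gamma\le\omega_s(\mathcal C)\le\arcsin\sqrt{\frac{1-\rho}{1+\rho}}.$$

*For $\omega\le c\sqrt\gamma$,*

$$\frac{\omega}{4\sqrt\gamma}\le E_s(\mathcal C,\omega)\le\frac{C\omega}{\sqrt\gamma}.$$

*A deterministic tracker with at most $C\gamma^{-1/6}$ probes satisfies the upper error bound at every step.*

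**Proof.** *Step 1: the lower bound on the error.* Define $\sigma\in(0,1)$ by $\sigma+\sigma^{-1}=2/\rho$, so that $\frac{1-\sigma}{1+\sigma}=\sqrt{\frac{1-\rho}{1+\rho}}$.

Let $B$ be tridiagonal of order $j_0+T$, with zero diagonal and off-diagonal entries $\rho/2$. The vector $a_j=\sigma^{-j}-\sigma^j$ satisfies $(Ba)_j=a_j$ for $j<j_0+T$. Hence

$$\mathcal Y_k=\{y:a^\top y=1,\ y_j=0\text{ for }j>j_0+k\}$$

is a two-sided chain with $\tau_k^{-2}=\sum_{j\le j_0+k}a_j^2$. Its rate tends to $\sigma$ as $j_0\to\infty$.

By (4), $E_s(\mathcal C,\omega)\ge\Theta(\sigma,\omega)$, which bounds the speed limit from above. Below that speed, the inequality $\arctan(\sigma\tan\varphi)\ge\sigma\varphi$ gives $\Theta(\sigma,\omega)\ge\sigma\omega/(1-\sigma)\ge\omega/(4\sqrt\gamma)$.

*Step 2: the tracker.* The eigenvalue $\lambda_1$ is real and is known from $A[0]$. The tracker can multiply by

$$L[k]=I-\frac{A[k]+A[k]^\top}{2\lambda_1}.$$

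By normality, this symmetric $\omega$-rotating sequence has kernel $\mathcal D[k]$, and its other eigenvalues lie in $[\gamma,2]$.

Put $K=I+(I+\Delta)/\nu$ and $\phi_j=\sqrt2\sin(\pi t_j)$. Then $\|\phi\|_0=1$ and $\Delta\phi=\mu\phi$ with $0<\mu\le\pi^2$. The tracker works in epochs of length $T=m\nu$, where the integers $m$ and $b$ are chosen below.

Relabel time and the $Q[k]$ so that an epoch starts at $k=0$ with a unit estimate $u$. Starting from $x[0]=p[0]=0$ in $\mathcal H\otimes\mathbb R^n$, compute for $k=1,\dots,T$

$$\begin{aligned}Kx[k]&=x[k-1]+t\,\big(p[k-1]-L[k]x[k-1]\big)+\mathbf 1_{\{k\le\nu\}}\,\phi\otimes u,\\ Kp[k]&=p[k-1]-t\,L[k]x[k-1].\end{aligned}\tag{9}$$

Here $K$ and $t$ act on the grid index, and $L[k]$ acts on $\mathbb R^n$. Each step uses $b-1$ real probes. The tracker outputs $u$ during the epoch. At $k=T$, it replaces $u$ by the normalization of

$$y=\sum_{k=1}^T\langle\phi,x[k]\rangle\in\mathbb R^n.$$

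*Step 3: the frozen system.* Write (9) as $K\xi[k]=M(L[k])\xi[k-1]+h[k]$, where $\xi=(x,p)$ and

$$M(\lambda)=I+t\otimes(S_\lambda-I),\qquad S_\lambda=\begin{bmatrix}1-\lambda&1\\-\lambda&1\end{bmatrix}.$$

Use the Hilbert norm $|\xi|^2=\|x\|_1^2+\nu^2\|p\|_{-1}^2$. We claim that, for $\lambda\in[0,2]$, the transfer function $G(z,\lambda)=(K-zM(\lambda))^{-1}$ is analytic on $|z|\le1+1/\nu$ and has operator norm

$$|G(z,\lambda)|\le C\nu\qquad(1\le|z|\le1+1/\nu).\tag{10}$$

The eigenvalues $w,\bar w$ of $S_\lambda$ satisfy $|w|=1$, $|w-1|=\sqrt\lambda$, and $|w-\bar w|\ge\sqrt{2\lambda}$. Set

$$R_w=\big(K-z(1-t+tw)\big)^{-1}.$$

Lemma 8 applies with $V=1+1/\nu-z(1-t+tw)$ whenever $|z|\le1+1/\nu$. Triangularizing $S_\lambda$ proves analyticity. For $|z|\ge1$ and $\lambda>0$, the lemma gives

$$\|R_w\|_{-1\to1}\le\nu,\qquad\|R_w\|_{1\to-1}\le C/\sqrt\lambda,$$

and likewise for $\bar w$. Diagonalizing $S_\lambda$ yields

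$$G=\frac{R_w+R_{\bar w}}2\otimes I_2+R^\sharp\otimes\begin{bmatrix}-\lambda/2&1\\-\lambda&\lambda/2\end{bmatrix},\qquad R^\sharp=\frac{R_w-R_{\bar w}}{w-\bar w}=zR_w\,t\,R_{\bar w}.$$

Use the product form of $R^\sharp$ for the block $G_{xp}$, and the quotient form for the other blocks. We obtain

$$\|G_{xx}\|_{-1\to1},\ \|G_{pp}\|_{-1\to1}\le C\nu,\qquad\|G_{xp}\|_{-1\to1}\le C\nu^2,\qquad\|G_{px}\|_{1\to-1}\le C.$$

These bounds prove (10), with the case $\lambda=0$ following by continuity.

The same formula gives $\|G_{xx}\|_{1\to-1}\le C/\sqrt\lambda$. Hence $g(\lambda):=\langle\phi,G_{xx}(1,\lambda)\phi\rangle$ satisfies

$$g(0)=\frac\nu{1+\mu}\ge\frac\nu{11},\qquad|g(\lambda)|\le\frac C{\sqrt\lambda}.\tag{11}$$

*Step 4: the effect of rotation.* For sequences, put $\|\xi\|_*^2=\sum_{k\ge1}(1+1/\nu)^{2k}|\xi[k]|^2$. Diagonalize $L=L[0]$. By (10) and Parseval's identity, the frozen system maps inputs to states with gain at most $C\nu$ in this norm. By causality, the same holds on every finite horizon. Since $\|h\|_*\le C\sqrt\nu$, the frozen solution $\xi^0$ satisfies $\|\xi^0\|_*\le C\nu^{3/2}$.

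For the actual solution, set $\hat\xi[k]=Q[k+1]\xi[k]$. Then

$$K\hat\xi[k]-M(L)\hat\xi[k-1]=Q[k]h[k]+(I-Q[k]Q[k+1]^\top)K\hat\xi[k].$$

The operator $K$ commutes with $\Delta$ and has norm at most $1+(1+4b^2)/\nu\le4$. The matrices $Q[k]$ act only on $\mathbb R^n$, and $\|Q[k]-I\|\le k\omega$. On the horizon $T$, it follows that

$$\|\hat\xi-\xi^0\|_*\le C\nu\big(\omega\nu^{3/2}+\omega\|\hat\xi\|_*\big).$$

If $\omega T\le c$, the last term can be absorbed. This gives $\|\hat\xi-\xi^0\|_*\le C\omega\nu^{5/2}$, and then $\|\xi-\xi^0\|_*\le C\omega T\nu^{3/2}$. Let $y^0$ be the frozen output. Since $\sum_{k\ge1}(1+1/\nu)^{-2k}\le\nu$, the Cauchy–Schwarz inequality yields

$$\|y-y^0\|\le C\omega T\nu^2.\tag{12}$$

*Step 5: contraction.* We have $y^0=P(L)u$ for a polynomial $P$. If the sum defining $y^0$ ran to infinity, it would equal $\nu g(L)u$. Bounding the omitted terms by the weighted norm gives

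$$|P(\lambda)-\nu g(\lambda)|\le C2^{-m}\nu^2\qquad(0\le\lambda\le2).$$

Choose $m$ to be a large absolute constant, and take $b=\lceil C\gamma^{-1/6}\rceil$ with $C$ large. By (11), $P(0)\ge\nu^2/12$ and $|P|\le P(0)/2$ on $[\gamma,2]$. Moreover, $T\le C/\sqrt\gamma$.

Suppose that $\theta=\angle(u,\mathcal D[0])\le\pi/4$. Then $\|y^0\|\ge\nu^2/17$ and $\angle(y^0,\mathcal D[0])\le\frac12\tan\theta\le\frac23\theta$. The dominant subspace moves by at most $\omega T$ during the epoch, so (12) gives

$$\angle(y,\mathcal D[T])\le\tfrac23\theta+C\omega T.$$

The first epoch starts with $\theta=0$. If $\omega\le c\sqrt\gamma$, induction shows that every epoch starts with $\theta\le3C\omega T\le\pi/4$. Holding the output during an epoch adds at most $\omega T$. Thus $e[k]\le C\omega/\sqrt\gamma<\pi/2$ for all $k$, provided $c$ is small enough. ∎

**Remark 10.** The lower bounds need a dimension that is large in terms of the other parameters, and they concern the dominant subspace of the current matrix $A[k]$. They do not assert that a plant above the speed limit is unstabilizable. They also do not decide the behavior of the three-dimensional example of Tsuzuki and Ohki (2025).

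## 5. Conclusion

We determined how far the NPM can be improved on rotating matrices by trackers that use one dimension-independent batch of products per step. For normal matrices without transposed products, its worst-case asymptotic error is exactly optimal. With transposed products and a fixed condition number bound $\kappa>1$, its speed limit is optimal in order. For normal matrices with transposed products and $r=1$, the optimal order is $\sqrt\gamma$.

Three questions remain open: the sharp dependence on $\kappa$, the extension of Theorem 9 to $r>1$, and the smallest dimension in which the lower bounds appear.
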